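# k-Valued Non-Associative Lambek Grammars are Optimally Learnable from Generalized Functor-Argument Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification in the limit of product-free non-associative Lambek (NL) grammars from generalized functor-argument (FA) structures. Béchet and Foret proved that $k$-valued grammars are learnable from such data. Their counting argument neither determines which languages occur nor bounds the running time of a learner.

We prove that (i) a table stating which phrases may fill which argument places is realized by a rigid NL grammar as soon as a simple system of equations is solvable. This characterizes the $k$-valued FA languages for every $k$.

From (i) we obtain (ii) a learner that never overgeneralizes and whose worst-case number of mind changes is the least possible on every target, as well as a consistent and conservative learner. Both return $k$-valued lexicons within an explicit time bound. Moreover, (iii) for $m$ words and arity $n$, rigid languages are learnable in polynomial time with an optimal $\Theta(m^2n^2)$ mind changes, whereas exponentially many are needed for $k\ge2$. Finally, (iv) deciding whether a sample fits a $k$-valued grammar is NP-complete, even for $k=1$.

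*Key words:* grammatical inference, non-associative Lambek calculus, functor-argument structures, mind changes, unification

## 1 Introduction

In Gold's model [1], a learner reads the elements of an unknown language and must stabilize on a grammar for it. For classical categorial (AB) grammars, learning from FA structures is well understood. The unification procedure of Buszkowski and Penn [2] finds the least rigid language containing a sample, and Kanazawa [3] derived from it consistent and conservative learners for $k$-valued grammars. Finding a consistent AB grammar takes polynomial time for $k=1$ and is NP-hard for $k\ge2$ [4,5].

Much less is known for the non-associative Lambek calculus [6]. Its $k$-valued grammars cannot be learned from strings or bracketed strings [7,8]. The main theorem of Béchet and Foret [9] states that they can be learned from generalized FA structures. The proof attaches a finite deduction table to each grammar and infers that each arity carries finitely many languages. It does not say which tables come from grammars. It therefore gives no bound on the types to be tried, and no test of whether a hypothesis is minimal.

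A companion paper [10] addresses the algorithmic side of the rigid case. As we recall it (we could not consult the text), its algorithm returns types with variables together with derivability constraints. We accordingly claim no novelty for reading constraints off a sample.

Our contribution is to solve these constraints exactly, by types that satisfy the required sequents and allow no other application (Theorem 13). This yields a stronger form of the theorem of [9] for every $k$, with optimal mind changes and bounded running time (Theorem 16). It also yields an NL counterpart of the Buszkowski–Penn procedure (Theorem 17).

Several ideas come from earlier work. Our equations use the quasigroup invariant with which Foret [11] studied common upper bounds of NL types, following Pentus [12] in the associative case. Here the upper bounds must also exclude prescribed types, and their specifications may be circular. Types that accept one of several alternatives were built by Safiullin [13] in the associative calculus. Characteristic samples are due to Angluin [14], and the link between inclusion chains and mind changes is studied by Luo and Schulte [15].

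Section 2 fixes the notation and Section 3 introduces tables and their equations. The realization theorem is proved in Section 4, the learners are given in Section 5, and the lower bounds in Section 6. Section 7 sums up.

## 2 Background

### 2.1 Categorial Grammars and NL

*Types* are built with $/$ and $\backslash$ from a countably infinite set of primitive types, which contains the main type $S$. A compound type $B=B_1/B_2$ is *forward*, and $B=B_2\backslash B_1$ is *backward*. In both cases its *result* is $\mathrm{res}(B)=B_1$ and its *argument* is $\arg(B)=B_2$. Algorithms store types with shared subtypes.

We write $\vdash$ for derivability in NL, without product and without empty antecedents. We use cut and residuation freely, together with two consequences:

- *monotonicity*: a compound type is monotone in its result and antitone in its argument;
- *raising*: $A\vdash B/(A\backslash B)$ and $A\vdash(B/A)\backslash B$.

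**Definition 1 (Grammars)** Let $\Sigma$ be an alphabet of $m$ words. A grammar assigns a finite set of types to each word. It is *$k$-valued* if these sets have at most $k$ elements, and *rigid* if it is 1-valued.

### 2.2 Generalized FA structures

**Definition 2 (Structures and states)** An *FA structure* is a word, or $\mathit{FApp}(F_1,F_2)$, or $\mathit{BApp}(F_2,F_1)$, where the *functor* $F_1$ and the *argument* $F_2$ are FA structures. The *state* of a word $a$ is $(a,0)$. If the functor of $F$ has state $q=(a,i)$, then $F$ has state $q^+=(a,i+1)$. The *arity* of a structure, or of a set of structures, is the largest $i$ occurring in the state of a subtree.

**Definition 3 (Deductions and languages)** A *GAB deduction* types the nodes of a structure from its leaves upwards. Whenever $C\vdash B$, an *FApp* node with children of types $A/B,\ C$ receives type $A$, and so does a *BApp* node with children of types $C,\ B\backslash A$. The language $\mathcal{FL}(G)$ consists of the structures that receive type $S$ for some choice of leaf types allowed by $G$. A language is *$k$-valued* if it is $\mathcal{FL}(G)$ for a $k$-valued $G$.

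We use one result of [9], proved there from a presentation of NL due to Aarts and Trautwein [16].

**Theorem 4 ([9, Theorem 16])** *Let $\Gamma$ be a binary tree of types and $p$ a primitive type. Then $\Gamma\vdash p$ iff some labelling of the internal nodes of $\Gamma$ gives a GAB deduction with conclusion $p$.*

### 2.3 Learning

A *text* for a non-empty language is an enumeration of it, with repetitions allowed. On each finite prefix a learner returns a grammar or abstains. It *learns* a class if, on every text for a member of the class, its output stabilizes on one grammar for that member. A *mind change* is the replacement of a grammar by a different one.

A learner is *consistent* if its hypothesis generates the data read so far. It is *conservative* if it keeps its hypothesis until an example contradicts it, and *set-driven* if its output depends only on the set of examples.

**Definition 5 (Height, characteristic sample)** Let $L$ be a non-empty $k$-valued language. Its *height* $h_k(L)$ is the largest $h$ for which there is a chain $\emptyset\ne L_1\subsetneq\dots\subsetneq L_h=L$ of $k$-valued languages. A *characteristic sample* for $L$ is a finite subset $\mathcal C\subseteq L$ such that every $k$-valued language containing $\mathcal C$ contains $L$.

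## 3 Tables and valuations

### 3.1 Derivability between two types

**Definition 6 (Levels)** A type $B$ is *raised over* $C$ if it has the form $B_1/(C\backslash E)$ or $(E/C)\backslash B_1$ with $E\vdash B_1$. The *levels* of $B$ are $B$ itself and, if $B$ is raised over $C$, the levels of $C$.

We write $A\preceq B$ if $A$ and $B$ are the same primitive type, or if they are compound types of the same direction with $\mathrm{res}(A)\vdash\mathrm{res}(B)$ and $\arg(B)\vdash\arg(A)$.

**Property 7** *$A\vdash B$ iff $A\preceq\Lambda$ for some level $\Lambda$ of $B$.*

**Proof:** The condition is sufficient by monotonicity, raising and cut.

For the converse, we first show that if $\Gamma\vdash B$, then some GAB deduction on $\Gamma$ has a conclusion $A'$ with $A'\vdash B$. Move all arguments of $B$ to the left by residuation, obtaining $\Delta[\Gamma]\vdash p$, and apply Theorem 4. Let $A'$ be the type that the deduction gives to the subtree $\Gamma$. The rest of the deduction shows $\Delta[A']\vdash p$, whence $A'\vdash B$.

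Now use induction on $B$. If $B$ is primitive, Theorem 4 gives $A=B$. If $B=B_1/B_2$, then $(A,B_2)\vdash B_1$, and we apply the previous paragraph. An *FApp* step gives $A\preceq B$. A *BApp* step gives $B_2=C\backslash E$ with $A\vdash C$ and $E\vdash B_1$. Then $B$ is raised over $C$ and the induction hypothesis applies. The backward case is symmetric. ■

### 3.2 Normal forms

**Definition 8** Write $u\cdot w=z$ if $u=z/w$ or $w=u\backslash z$. The two cases exclude each other by size, so this is a partial operation on types, and $u\cdot u$ is never defined.

A type is *reduced* if it has no subtype $z/(u\backslash z)$ or $(z/u)\backslash z$. The *normal form* $[A]$ is defined by $[p]=p$ for primitive $p$, and

$$[A/B]=\begin{cases}u&\text{if }[B]=u\backslash[A]\\ [A]/[B]&\text{otherwise,}\end{cases}\qquad [B\backslash A]=\begin{cases}u&\text{if }[B]=[A]/u\\ [B]\backslash[A]&\text{otherwise.}\end{cases}$$

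Normal forms are reduced, and a reduced type is its own normal form.

**Property 9**

*(a) If $u\cdot w=z$, then $[u]\cdot[w]=[z]$.*

*(b) If $u\cdot w=z$ with $u,w$ reduced, then $u=[z/w]$ and $w=[u\backslash z]$.*

*(c) If $A\vdash B$, then $[A]=[B]$.*

**Proof:** Parts (a) and (b) are read off the definition in each of the two cases $u=z/w$ and $w=u\backslash z$.

For (c), use induction on the total size of $A$ and $B$. If $A\preceq B$, apply the induction hypothesis to results and arguments. Otherwise, by Property 7 and up to symmetry, $B=B_1/(C\backslash E)$ with $A\vdash C$ and $E\vdash B_1$. Thus $[A]=[C]$ and $[E]=[B_1]$. By (a), $[B]\cdot[C\backslash E]=[B_1]=[C]\cdot[C\backslash E]$. By (b), $[B]=[C]$. ■

### 3.3 Tables

The following notion is a variant of the deduction tables of [9]. It is defined without reference to a grammar and records which states are sentences.

**Definition 10 (Table)** A *table* $\mathcal T$ gives each word $a$ a *length* $n_a\ge0$. Its states are the pairs $(a,i)$ with $0\le i\le n_a$. Such a state is *open* if $i<n_a$ and *closed* otherwise. The table also specifies:

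- a set of closed states, called *final*;
- for each open state $q$, a direction and a set $R(q)$ of states *accepted* by $q$. This set contains either all final states or none.

A structure is *well formed* if, at each internal node, the state $q$ of the functor is open, the label matches the direction of $q$, and the state of the argument lies in $R(q)$. The language $L(\mathcal T)$ consists of the well-formed structures whose state is final.

**Definition 11 (Valuation)** A *valuation* gives a type $v(q)$ to each state and a type $w(q)$ to each open state, so that:

- $v(q)=S$ for final $q$;
- $v(r)=w(q)$ for $r\in R(q)$;
- $v(q)\cdot w(q)=v(q^+)$ for forward $q$, and $w(q)\cdot v(q)=v(q^+)$ for backward $q$.

A table is *solvable* if it has a valuation.

A valuation thus parses the underlying bracketings by the AB rules, but it is free to exchange the roles of functor and argument. By Property 9(a), its values may be taken reduced.

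Choosing one of the two cases of the operation $\cdot$ for each open state turns the conditions into a first-order unification problem. For a table with $s$ open states, we can therefore decide solvability and find a valuation in time $2^s$ times a polynomial.

A *subtable* of $\mathcal T$ is a table obtained by decreasing lengths, accepted sets and the set of final states. Its language is included in $L(\mathcal T)$, and every valuation of $\mathcal T$ restricts to it.

**Property 12** *Every rigid language is the language of a solvable table.*

**Proof:** Give each word that has no type a new primitive type, which does not change the language. Let $T_{(a,0)}$ be the type of $a$, and put $T_{q^+}=\mathrm{res}(T_q)$ until a primitive type is reached. This defines the lengths.

An open state $q$ has the direction of $T_q$, and $R(q)=\{r: T_r\vdash\arg(T_q)\}$. A state $q$ is final if $T_q=S$. By induction, a structure has a GAB deduction iff it is well formed, and the conclusion is then $T_q$ for its state $q$. By Property 9, $v(q)=[T_q]$ and $w(q)=[\arg(T_q)]$ form a valuation. ■

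**Example 1** Let $E_0=b$ and $E_{i+1}=\mathit{FApp}(E_i,a)$. For any finite set $I$ of natural numbers, the language $\{\mathit{FApp}(c,E_i):i\in I\}$ has a solvable table: take $v(b,i)=p$, $v(a,0)=p\backslash p$ and $v(c,0)=S/p$. The next theorem shows that all these languages are rigid. In contrast, no solvable table generates $\mathit{FApp}(a,a)$.

## 4 Realization Theorem

**Theorem 13** *A set of FA structures is a rigid language iff it is the language of a solvable table. From a table $\mathcal T$ and a valuation, a rigid grammar $G$ with $\mathcal{FL}(G)=L(\mathcal T)$ can be computed in polynomial time.*

One implication is Property 12. For the other, fix a table and a reduced valuation. We construct types $T_q$, with arguments $D_q$ for open $q$, such that

$$T_r\vdash D_q\iff r\in R(q).\tag{$*$}$$

The difficulty is that $T_r$ may itself contain $D_q$. We avoid this circularity by building $D_q$ from operations $K_r$ that do not depend on $R$. The operation $K_r$ adds a level that accepts $T_r$, and a new primitive type prevents this level from accepting the type of any other state.

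**Construction of the types**

Take distinct primitive types $x$ and $x_q$, one for each state $q$, that differ from $S$ and do not occur in the valuation. Call them *fresh*. A type is *plain* if its normal form contains no fresh primitive. By Property 9(c), a fresh primitive neither derives nor is derived from a plain type. Put

$$S^+=x/(S\backslash x),\qquad S^-=x/\bigl(S\backslash(x/(x\backslash x))\bigr).$$

Then $S\vdash S^+$ and $S^-\vdash S^+$, so $[S^-]=S$. The type $S^-$ is not raised, because $x/(x\backslash x)\nvdash x$.

For a reduced type $u$ without fresh primitives, let $\hat u$ be $u$ with every $S$ replaced by $S^-$. We call $\hat u$ a *base type*. We have $[\hat u]=u$ and $\hat u\ne S$, and $u\cdot w=z$ implies $\hat u\cdot\hat w=\hat z$. The result of a compound base type is $x$ or a base type.

*A base type is never raised.* This is clear when $u$ is primitive. Otherwise, suppose that $\hat u$ is raised, with $E\vdash B_1$ as in Definition 6. Here $B_1$ is a base type. The type $E$ is the result of the base type $\arg(\hat u)$, and it cannot be $x$ since $B_1$ is plain. Hence $\arg(u)$ is compound, and $[E]=[B_1]$ shows that $u$ is not reduced, a contradiction.

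For every state $q$ and type $B$, let $\rho_q(B)=x_q/(B\backslash x_q)$. For open $q$, let

$$z_q=\widehat{v(q^+)},\qquad t_q=\rho_q(z_q).$$

*Step 1.* By descending induction along each word, define a type $U_q$ and, for non-final $q$, an operation $K_q$.

- If $q$ is final, $U_q=S^+$.
- If $q$ is closed and not final, $K_q=\rho_q$.
- If $q$ is open, put $Z_q=\rho_q(U_{q^+})$ and

$$K_q(B)=\begin{cases}Z_q\,/\,\bigl((z_q/(B\backslash z_q))\backslash t_q\bigr)&q\text{ forward}\\ \bigl(t_q/((z_q/B)\backslash z_q)\bigr)\,\backslash\,Z_q&q\text{ backward.}\end{cases}$$

In the last two cases, $U_q=K_q(\widehat{v(q)})$.

*Step 2.* Let $q$ be open, and let $r_1,\dots,r_l$ be the non-final members of $R(q)$. Put $B_q=S^+$ if $R(q)$ contains a final state, and $B_q=\widehat{w(q)}$ otherwise. Define

$$C_q=K_{r_l}(\cdots K_{r_1}(B_q)\cdots),\qquad D_q=\begin{cases}(z_q/C_q)\backslash t_q&q\text{ forward}\\ t_q/(C_q\backslash z_q)&q\text{ backward.}\end{cases}$$

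*Step 3.* Put $T_q=S$ if $q$ is final, and $T_q=U_q$ if $q$ is closed and not final. For open $q$, put $T_q=T_{q^+}/D_q$ or $T_q=D_q\backslash T_{q^+}$, according to its direction. The grammar is $G:a\mapsto T_{(a,0)}$.

Apart from the base types, the number of distinct subtypes is at most quadratic in the number of states. The construction therefore takes polynomial time.

**Proof of $r\in R(q)\Rightarrow T_r\vdash D_q$:** Every $K_q$ is monotone. We show by descending induction that

$$\widehat{v(q)}\vdash U_q,\qquad\text{and}\qquad B\vdash K_q(B)\ \text{ for non-final }q.\tag1$$

For final $q$ this is $S^-\vdash S^+$, and for the other closed states it is raising. For open $q$, the induction hypothesis $z_q\vdash U_{q^+}$ gives $t_q\vdash Z_q$. So $K_q(B)$ is raised over $z_q/(B\backslash z_q)$ or $(z_q/B)\backslash z_q$, which is raised over $B$. This proves (1).

If $R(q)$ contains a final state, then $w(q)=S$. Also, $D_q$ is raised over $C_q$, because $z_q\vdash t_q$. Hence, for every open $q$,

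$$\widehat{w(q)}\vdash B_q\vdash C_q\vdash D_q.\tag2$$

Next we show, again by descending induction, that

$$T_q\vdash U_q.\tag3$$

This is clear for closed $q$. For open $q$, write $u=\widehat{v(q)}$, $y=\widehat{w(q)}$ and $z=z_q$. The results satisfy $T_{q^+}\vdash U_{q^+}\vdash Z_q$, so it remains to prove $\arg(U_q)\vdash D_q$.

- If $q$ is forward, it suffices that $z/C_q\vdash z/(u\backslash z)$. By (2), $z/C_q\vdash z/y$. Since $u\cdot y=z$, the type $z/y$ is either $u$ or $z/(u\backslash z)$. Both derive $z/(u\backslash z)$.
- If $q$ is backward, it suffices that $C_q\backslash z\vdash(z/u)\backslash z$. By (2), $C_q\backslash z\vdash y\backslash z$. Since $y\cdot u=z$, the type $y\backslash z$ is either $u$ or $(z/u)\backslash z$. Both derive $(z/u)\backslash z$.

Now let $r\in R(q)$. If $r$ is final, then $T_r=S\vdash S^+=B_q\vdash D_q$. If $r=r_j$, put $B=K_{r_{j-1}}(\cdots K_{r_1}(B_q)\cdots)$. Then $\widehat{v(r)}=\widehat{w(q)}\vdash B$, and (1)–(3) give

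$$T_r\vdash K_r(\widehat{v(r)})\vdash K_r(B)\vdash C_q\vdash D_q.$$

**Proof of $T_r\vdash D_q\Rightarrow r\in R(q)$:** By the sequents above and Property 9(c), all the types $t_q,Z_q,U_q,T_q$ are plain. We have also found all the levels of $D_q$:

| Kind | Level | Present for | Result |
|---|---|---|---|
| I | $D_q$ | every open $q$ | $t_q$ |
| II | $K_s(\cdot)$, with the direction of $s$ | open $s\in R(q)$ | $Z_s$ |
| III | $z_s/(\cdot\backslash z_s)$ or $(z_s/\cdot)\backslash z_s$ | open $s\in R(q)$ | a base type |
| IV | $\rho_s(\cdot)$ | closed non-final $s\in R(q)$ | $x_s$ |
| V | $S^+$ and $S$ | $R(q)$ with a final state | $x$, or none |
| VI | $\widehat{w(q)}$ | $R(q)$ with no final state | $x$, a base type, or none |

We need three facts, each obtained from Property 7.

*(A) No $T_r$ derives a base type.* Suppose $T_r\vdash\hat u$. As $\hat u$ is not raised, $T_r\preceq\hat u$. We use descending induction on $r$. The state $r$ is not final, since $\hat u\neq S$. So $\mathrm{res}(T_r)$ derives $x$ or a base type. If $r$ is closed, this result is $x_r$, which derives neither. If $r$ is open, it is $T_{r^+}$. This type is plain, so it does not derive $x$, and it derives no base type by induction.

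*(B) No $T_r$ derives a type $t_s$.* The levels of $t_s$ are $t_s$ and $z_s$, and (A) excludes the second. The relation $T_r\preceq t_s$ requires $\mathrm{res}(T_r)=x_s$. But $s$ is open, whereas $\mathrm{res}(T_r)$ is either plain or equal to $x_r$ with $r$ closed.

*(C) Let $\Lambda$ be a level of $D_r$ with $t_s\vdash\mathrm{res}(\Lambda)$. Then either $r=s$, or $\Lambda$ is the level of kind II belonging to $s$.* Put $Y=\mathrm{res}(\Lambda)$. Since $t_s$ is plain, $Y$ is a base type, $t_r$, or some $Z_{s'}$. Some level $\Lambda'$ of $Y$ satisfies $t_s\preceq\Lambda'$, so $x_s\vdash\mathrm{res}(\Lambda')$. The results of the levels of $Y$ are plain types or fresh primitives, hence $\mathrm{res}(\Lambda')=x_s$. The fresh primitives other than $x$ that occur as such results are:

- none, if $Y$ is a base type;
- $x_r$, if $Y=t_r$;
- $x_{s'}$, and possibly $x_{s'^+}$ when $s'^+$ is closed, if $Y=Z_{s'}$.

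As $s$ is open, (C) follows.

Suppose now that $T_r\vdash D_q$, and take a level $\Lambda$ of $D_q$ with $T_r\preceq\Lambda$.

- If $r$ is final, then $\Lambda=S$ is of kind V. So $R(q)$ contains a final state, and hence contains $r$.
- If $r$ is closed and not final, then $x_r\vdash\mathrm{res}(\Lambda)$. So $\Lambda$ is of kind IV with $s=r$, and $r\in R(q)$.
- If $r$ is open, then $T_{r^+}\vdash\mathrm{res}(\Lambda)$ and $\arg(\Lambda)\vdash D_r$. Since $T_{r^+}$ is plain, (A) and (B) show that $\Lambda$ is of kind II, for some $s\in R(q)$. The type $\arg(\Lambda)$ has result $t_s$, and its direction is opposite to that of $s$. By Property 7, $D_r$ has a level of that opposite direction whose result is derived from $t_s$. This is not the level of kind II belonging to $s$, so (C) gives $r=s\in R(q)$.

This proves $(*)$.

**Proof of $\mathcal{FL}(G)=L(\mathcal T)$:** The type of a closed state $q$ cannot be applied to any $T_r$. Indeed, it is either $S$, or its argument $\widehat{v(q)}\backslash x_q$ is not plain. By $(*)$ and induction, a structure has a GAB deduction iff it is well formed, and the conclusion is then $T_q$ for its state $q$. Finally, $T_q=S$ iff $q$ is final. ■

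A *$k$-table* is a table over $\Sigma\times\{1,\dots,k\}$. We call the second components *colours*, and we erase them from the language of a $k$-table. Numbering the types of each word turns a $k$-valued grammar into a rigid grammar over this alphabet, and conversely. We obtain:

**Corollary 14** *The $k$-valued languages are exactly the languages of the solvable $k$-tables.*

## 5 Learnability Theorems

For an arity $n$, we write $N=m(n+1)$ and $\kappa=4^kN$.

### 5.1 The languages of bounded arity can be listed

**Property 15**

*(a) If $L$ is $k$-valued, the set $L^{\le n}$ of its members of arity at most $n$ is the language of a solvable $k$-table with lengths at most $n$. In particular, it is $k$-valued.*

*(b) Let $L\not\subseteq L'$ be $k$-valued languages, with $L$ of arity at most $n$. Then $L\setminus L'$ meets the set $W$ of structures with at most $\kappa$ distinct subtrees. Moreover, $|W|\le(m+2\kappa^2)^\kappa$.*

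*(c) In time $2^{O(k^2N^2)}$ one can compute a list $\mathcal L_{k,n}$ of all $k$-valued languages of arity at most $n$, together with their inclusions. Each language appears once, with a $k$-table and a $k$-valued grammar, and comes after its proper subsets.*

**Proof:** (a) Take a solvable $k$-table for $L$ and delete the states $(a,i)$ with $i>n$. The result is a subtable with language $L^{\le n}$.

(b) Take tables as in (a) for $L$ and $L'^{\le n}$. Let $F$ have arity at most $n$. Its *head* is the leaf reached by following functors. Its *profile* consists of its state and, for each of the two tables, the set of colours that the head takes in well-formed colourings of $F$.

There are at most $\kappa$ profiles. The profile of a node is determined by its label and the profiles of its children, and it determines membership in both languages. Generate the attainable profiles one at a time, representing each new one by a word or by a node over two earlier representatives. All representatives lie in $W$, and one of them lies in $L\setminus L'$.

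A member of $W$ is described by $\kappa$ entries, each a word or a labelled pair of earlier entries. This gives the bound on $|W|$.

(c) A $k$-table with lengths at most $n$ has at most $kN$ states, so there are $2^{O(k^2N^2)}$ such tables. Keep the solvable ones and apply Theorem 13 to them. By (a), every required language is obtained. Decide inclusions by generating profiles as in (b), remove repetitions, and sort. ■

### 5.2 k-valued NL grammars are optimally learnable from FA structures

**Theorem 16** *For every $k\ge1$, there are algorithms $\varphi_k$ and $\psi_k$ that learn the $k$-valued NL grammars from FA structures and return only $k$-valued grammars. On data of arity $n$, they run in time $2^{O(k^2N^2)}$ times a polynomial in the size of the data. Furthermore:*

*(1) $\varphi_k$ is consistent, conservative and set-driven. Its hypothesis is minimal among the $k$-valued languages containing the data, and it abstains only if there is no such language.*

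*(2) On a text for a $k$-valued language $L$, the hypotheses of $\psi_k$ form an increasing chain of subsets of $L$, with at most $h_k(L)-1$ mind changes.*

*(3) For every non-empty $k$-valued $L$, every learner of the class, computable or not, makes at least $h_k(L)-1$ mind changes on some text for $L$.*

*(4) If $L$ has arity $n$, then $h_k(L)\le(m+2\kappa^2)^\kappa$, and $L$ has a characteristic sample with at most that many elements.*

**Proof:** We start with (4). By Property 15(b), $L\cap W$ is a characteristic sample, and each language of a chain below $L$ contains a new member of $W$.

On a sample $\mathcal D$ of arity $n$, the algorithm $\varphi_k$ returns the grammar of the first language of $\mathcal L_{k,n}$ that contains $\mathcal D$. Membership is tested bottom-up on the tables. If a $k$-valued language $L'$ contains $\mathcal D$, so does $L'^{\le n}$, which is in the list. Together with the order of the list, this proves the second sentence of (1).

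The learner is clearly consistent and set-driven. An example generated by the current hypothesis has arity at most $n$, so it changes neither the list nor its first suitable entry. Hence $\varphi_k$ is conservative.

On a text for $L$, the sample eventually has the arity of $L$ and contains a characteristic sample. From then on the list is fixed, and $L$ is its first suitable entry. So $\varphi_k$ converges to a grammar for $L$.

Call a sample *decisive* if there is a least $k$-valued language containing it. By Property 15(a), this can be tested within the list. The algorithm $\psi_k$ applies $\varphi_k$ to the longest non-empty decisive prefix of its input, and abstains if there is none. Every long enough prefix of a text for $L$ is decisive, so $\psi_k$ converges as well.

The least language of a prefix is contained in $L$ and in all later hypotheses. It has the same arity as the prefix, so the grammar returned depends only on this language. Each mind change is therefore a strict increase, which proves (2).

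For (3), take a chain $L_1\subsetneq\dots\subsetneq L_h=L$ with $h=h_k(L)$. Present a text for $L_1$ until the learner returns a grammar for $L_1$. Continue with a text for $L_2$ until it returns a grammar for $L_2$, and so on. Each stage ends, since otherwise the learner would fail on a text for some $L_j$. Completing the last text gives a text for $L$ with at least $h-1$ mind changes. ■

### 5.3 Rigid NL languages are learnable in polynomial time

Let $\mathcal D$ be a set of structures of finite arity. Its table $\mathcal T(\mathcal D)$ is defined as follows.

- The length of $a$ is the largest $i$ such that a subtree in $\mathcal D$ has state $(a,i)$. It is $0$ if $a$ does not occur.
- The final states are the states of the members of $\mathcal D$.
- A node whose functor has state $q$ and whose argument has state $r$ fixes the direction of $q$ and puts $r$ in $R(q)$. If $r$ is final, it puts all final states in $R(q)$.

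The table is undefined if two directions conflict or a final state is open. When it is defined, $\mathcal D\subseteq L(\mathcal T(\mathcal D))$.

**Theorem 17** *Let $\mathcal D$ be a finite sample of arity $n$ contained in a rigid language. Then $L(\mathcal T(\mathcal D))$ is the least rigid language containing $\mathcal D$, and hence the hypothesis of both $\varphi_1$ and $\psi_1$. An NL grammar for it is computable in polynomial time, and a rigid one in time $2^{mn}$ times a polynomial.*

*Every non-empty rigid language $L$ of arity $n$ satisfies $h_1(L)\le N^2$ and has a characteristic sample of at most $N^2$ structures.*

**Proof:** Let $\mathcal D$, finite or not, be contained in $L(\mathcal T)$ for a solvable table $\mathcal T$. Then $\mathcal T(\mathcal D)$ is defined and is a subtable of $\mathcal T$. So it is solvable, and its language is included in $L(\mathcal T)$. By Theorem 13, this language is rigid and is the least rigid language containing $\mathcal D$. The table has at most $mn$ open states, which gives the time bound for a rigid grammar.

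For the polynomial construction, take a new primitive type $p_q$ for each open state $q$. Whenever $(a,i)\in R(q)$, give $a$ the type that takes the arguments $p_{(a,0)},\dots,p_{(a,i-1)}$ in turn, in the directions of the table, and returns $p_q$. When $(a,i)$ is final, give $a$ the same type returning $S$. All arguments are primitive, so the side conditions of GAB deductions are equalities. Thus the deductions of $S$ are exactly the well-formed structures with a final state.

Call *features* of $L$ the states of its members and the pairs $(q,r)$ found at their internal nodes. There are at most $m+mnN\le N^2$ of them. A subset $\mathcal D\subseteq L$ showing all of them satisfies $\mathcal T(\mathcal D)=\mathcal T(L)$, and this table has language $L$. One example per feature therefore gives a characteristic sample. For the same reason, the set of features grows strictly along any chain of rigid languages. ■

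The polynomial-time learner thus conjectures only rigid languages, but writes them with lexicons that need not be rigid. Theorem 19 shows that this is unavoidable unless P = NP.

## 6 Lower Bound Theorems

### 6.1 The number of mind changes

Let $H_k(m,n)$ be the largest height of a $k$-valued language of arity at most $n$ over $m$ words. By Theorem 16, the optimal worst-case number of mind changes on these targets is $H_k(m,n)-1$.

**Theorem 18** *Let $m\ge5$ and $n\ge2$. Then $H_1(m,n)=\Theta(m^2n^2)$. For each fixed $k\ge2$,*

$$\bigl((m-3)!\bigr)^{\lfloor n/2\rfloor}\le H_k(m,n)\le2^{O(mn\log(mn))},$$

*and some $k$-valued language of arity 2 has no characteristic sample with fewer than $(m-3)!$ elements.*

The upper bounds come from Theorems 16 and 17. In the constructions below, all directions are forward and unused words have length $0$.

**Proof for $k=1$:** Let $\mu=\lfloor(m-1)/2\rfloor$. Take words $a_1,\dots,a_\mu,b_1,\dots,b_\mu$ of length $n$, and a word $d$ of length $0$. The final states are the $(b_j,n)$. Open states of the $a_j$ accept only $(d,0)$. Each open state of a $b_j$ accepts an arbitrary non-empty set of states of $a_1,\dots,a_\mu$.

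All these tables have the valuation given by $v(a_j,i)=p$, $v(d,0)=p\backslash p$, $v(b_j,n)=S$ and $v(b_j,i)=v(b_j,i+1)/p$. Start with singletons and add one accepted state at a time. Each addition enlarges the language, so Theorem 13 gives a chain of at least $\mu^2n^2$ rigid languages. ■

**Proof for $k\ge2$:** Let $\mu=m-3$ and $\nu=\lfloor n/2\rfloor$. The words are $c,d,e$ and $\mu$ others, denoted by $a$. We define *phrases* and their *sorts*. The word $e$ is a phrase of sort $e$. For $1\le i\le\nu$ and phrases $F_1,\dots,F_i$, applying $a$ successively to $d,F_1,\dots,d,F_i$ gives a phrase $a\langle F_1,\dots,F_i\rangle$ of sort $(a,i)$. Order the sorts linearly, with $e$ least.

Let $\pi=(\sigma_1,\dots,\sigma_M)$ list all the sorts $(a,i)$ with $i$ non-decreasing. There are $(\mu!)^\nu$ such lists. Put $\sigma_{M+1}=e$ and $\pi(\sigma_j)=\sigma_{j+1}$. A phrase $F$ is *$\pi$-bounded by* $\sigma$ in either of two cases:

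- its sort is smaller than $\sigma$;
- its sort is $\sigma$ and, if $F=a\langle F_1,\dots,F_i\rangle$, each $F_l$ is $\pi$-bounded by $\pi(a,l)$.

Let $L_\pi$ consist of the structures $\mathit{FApp}(c,F)$ with $F$ $\pi$-bounded by $\sigma_1$.

*$L_\pi$ is 2-valued.* Give each $a$ two colours of length $2\nu$, whose odd argument places accept only $d$. In colour 1, the even places accept $e$ and all phrases with head colour 1. In colour 2, the $l$-th even place accepts $e$, the sorts smaller than $\pi(a,l)$ in colour 1, and the sort $\pi(a,l)$ in colour 2. The single place of $c$ does the same with $\sigma_1$, and $(c,1)$ is the only final state. A valuation, the same for both colours, is

$$v(a,2i)=v(e,0)=p,\quad v(a,2i+1)=p/p,\quad v(d,0)=p\backslash(p/p),\quad v(c,0)=S/p.$$

Corollary 14 applies.

*The $L_\pi$ form a chain.* Suppose that $\pi$ and $\pi'$ first differ at index $j$, with $\sigma_j<\sigma'_j$. We show by induction on $F$ that, for $h\le j$, if $F$ is $\pi$-bounded by $\sigma_h$, then it is $\pi'$-bounded by $\sigma'_h$. This is immediate if $h=j$ or if the sort of $F$ is smaller than $\sigma_h$.

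Otherwise $F=a\langle F_1,\dots,F_i\rangle$ has sort $\sigma_h=\sigma'_h$. Each $(a,l)$ with $l\le i$ equals $\sigma_g=\sigma'_g$ for some $g\le h$. So $F_l$ is $\pi$-bounded by $\sigma_{g+1}$ with $g+1\le j$, and the induction hypothesis applies. Thus $L_\pi\subseteq L_{\pi'}$.

For strictness, put $P_{M+1}=e$, and let $P_h=a\langle e,\dots,e,P_{h+1}\rangle$ have sort $\sigma'_h$. Then $P_1$ is $\pi'$-bounded by $\sigma'_1$. If it were $\pi$-bounded by $\sigma_1$, then $P_j$ would be $\pi$-bounded by $\sigma_j$, which contradicts $\sigma_j<\sigma'_j$.

*Characteristic samples.* Take $\nu=1$, and let $L$ be the rigid language of all $\mathit{FApp}(c,F)$ with $F$ a phrase. Modify the table of $L_\pi$ as follows. A place with bound $\sigma$ now accepts all sorts other than $\sigma$ in colour 1 and, if $\sigma\ne e$, the sort $\sigma$ in colour 2. The valuation is unchanged.

The resulting 2-valued language is $L$ minus the single structure whose successive sorts are $\sigma_1,\dots,\sigma_{M+1}$. A characteristic sample for $L$ must therefore contain this structure, for each of the $\mu!$ lists $\pi$. ■

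### 6.2 Consistency is NP-complete

**Theorem 19** *For every fixed $k\ge1$, it is NP-complete to decide, given an alphabet and a finite set $\mathcal D$ of FA structures, whether some $k$-valued language contains $\mathcal D$. Unless P = NP, no polynomial-time algorithm finds a rigid grammar for every finite rigid language given in full.*

**Proof:** For membership in NP, guess a colouring of the leaves and build the table of the coloured sample. Then guess one case of the operation $\cdot$ for each open state, and unify. This is correct by Corollary 14 and the subtable argument of Theorem 17.

For hardness, we first reduce 3-SAT to solving systems of equations $\alpha\cdot\beta=\gamma$, whose unknowns range over reduced types.

Let $\mathrm{Grid}(\gamma_{11},\gamma_{12},\gamma_{21},\gamma_{22})$ be the four equations $\alpha_i\cdot\beta_j=\gamma_{ij}$, with new unknowns $\alpha_1,\alpha_2,\beta_1,\beta_2$. For given reduced $\gamma_{ij}$, it is solvable iff

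$$(\gamma_{11}=\gamma_{12}\text{ and }\gamma_{21}=\gamma_{22})\quad\text{or}\quad(\gamma_{11}=\gamma_{21}\text{ and }\gamma_{12}=\gamma_{22}).$$

Indeed, take a largest type among $\alpha_1,\alpha_2,\beta_1,\beta_2$. If it is $\alpha_i$, then $\alpha_i=\gamma_{i1}/\beta_1=\gamma_{i2}/\beta_2$. So $\beta_1=\beta_2$ and the first alternative holds. Conversely, the first alternative is realized by $\beta_1=\beta_2=S$ and $\alpha_i=\gamma_{i1}/S$. The other case is symmetric. In particular, $\mathrm{Grid}(\gamma,\gamma',\gamma'',\delta)$ with a new $\delta$ expresses $\gamma\in\{\gamma',\gamma''\}$.

Take unknowns $\mathbf t,\mathbf f$ and an equation $\mathbf t\cdot\mathbf f=\delta$ with a new $\delta$. This equation is solvable and forces $\mathbf t\ne\mathbf f$. For each pair of opposite literals, add $\mathrm{Grid}(\mathbf t,\ell,\bar\ell,\mathbf f)$, which expresses $\{\ell,\bar\ell\}=\{\mathbf t,\mathbf f\}$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, express $\mathbf t\in\{\ell_1,\eta\}$ and $\eta\in\{\ell_2,\ell_3\}$ with a new $\eta$. The system is solvable iff the formula is satisfiable.

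We now encode a system as a sample. Take a word $d$, words $b_\alpha,e_\alpha$ for each unknown $\alpha$, and a word $f_\tau$ for each equation $\tau$. Write $\tilde a=\mathit{FApp}(a,d)$. The sample $\mathcal D_0$ contains $\mathit{FApp}(\tilde e_\alpha,\tilde b_\alpha)$ for each unknown and, for each equation $\tau:\alpha\cdot\beta=\gamma$, the structures

$$\mathit{FApp}(\tilde e_\alpha,\tilde f_\tau),\qquad\mathit{FApp}\bigl(\tilde e_\gamma,\mathit{FApp}(\tilde f_\tau,\tilde b_\beta)\bigr).$$

To obtain $\mathcal D$, add for each $a\ne d$ and each $1\le j<k$ the structure in which $a$ is applied backward to $j$ copies of $d$.

Suppose that a $k$-valued grammar generates $\mathcal D$. The added structures require $k-1$ distinct backward types for each $a\neq d$. So $a$ has exactly one forward type, and $\tilde a$ receives the same type everywhere. The type of $\tilde e_\alpha$ has the form $S/E_\alpha$. Give $\alpha$ the value $[E_\alpha]$.

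Consider $\tau:\alpha\cdot\beta=\gamma$, and let $X/Y$ be the type of $\tilde f_\tau$. Property 9(c) gives $[X/Y]=[E_\alpha]$, $[Y]=[E_\beta]$ and $[X]=[E_\gamma]$. By Property 9(a), the equation holds.

Conversely, a solution gives a valuation of $\mathcal T(\mathcal D_0)$:

$$v(b_\alpha,1)=\alpha,\quad v(f_\tau,1)=\alpha,\quad v(f_\tau,2)=\gamma,\quad v(e_\alpha,1)=S/\alpha,\quad v(e_\alpha,2)=v(d,0)=S,$$

with $v(a,0)=v(a,1)/S$ for $a\ne d$. Each accepted state of this table has exactly one well-formed structure, so its language is $\mathcal D_0$. By Theorem 13, $\mathcal D_0$ is a rigid language. Let $T$ be the type of $d$ in its grammar. Adding the $k-1$ types $T\backslash S,\ T\backslash(T\backslash S),\dots$ to each $a\ne d$ gives a $k$-valued grammar that generates $\mathcal D$.

For the last assertion, run the supposed algorithm on $\mathcal D_0$ for its polynomial time bound, and check whether its output is a rigid grammar generating $\mathcal D_0$. The check takes polynomial time, since Property 7 decides derivability by dynamic programming on pairs of subtypes. It succeeds iff the formula is satisfiable. ■

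## 7 Conclusion

**The languages.** The equations of a valuation are the only obstacle to realizing a table by NL types. In particular, any subtable of a realizable table is realizable. The finiteness theorem of [9] thereby becomes an exact and effective description of the $k$-valued FA languages.

**Learnability.** For every $k$, these grammars can be learned without overgeneralization and with the least possible worst-case number of mind changes on each target. They can also be learned consistently and conservatively.

**Remaining gap.** For $k\ge2$, our numerical bounds on this optimum agree up to a constant factor in the exponent when $n$ is at most polynomial in $m$. For larger $n$, we have not decided between the exponents $mn\log m$ and $mn\log(mn)$.

The table collects the results for $m$ words, arity $n$ and fixed $k$. A star marks those proved here.

| | rigid | $k$-valued, $k\ge2$ |
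|---|---|---|
| learnable from FA structures | yes [9] | yes [9] |
| exact description of the languages | yes* | yes* |
| optimal number of mind changes | $\Theta(m^2n^2)$* | between $2^{\Omega(mn\log m)}$ and $2^{O(mn\log(mn))}$* |
| examples in a characteristic sample | $O(m^2n^2)$* | at least $(m-3)!$ in the worst case* |
| time to find a minimal language | polynomial* | $2^{O(m^2n^2)}$ times a polynomial* |
| consistency problem | NP-complete* | NP-complete* |
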